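# Unconfusing Without Inverting: Tukey Depth and the Complexity of Multiclass Learning from Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of large-margin multiclass linear classifiers from labels corrupted by a known confusion matrix $C$. The efficient distribution-free algorithms for this problem invert $C$, and Louche and Ralaivola asked what weaker condition could replace invertibility. We show that the answer is geometric and depends on the notion of margin.

When each class is separated from the rest with margin $\theta$, every fixed $C$ with distinct columns is learnable in polynomial time, and the exponent is governed by the Tukey depth $k$ of the columns. Statistical queries of tolerance of order $\theta^k$ suffice. For columns in general position, no exponent below $k-1$ does, and the exponent is exactly $k$ whenever the deepest points have nonempty interior. The invertible matrices are those with $k=1$.

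With the usual argmax margin, polynomial complexity is lost. For every matrix in general position, of corank at least two, with a column in the convex hull of the others, the statistical query complexity is $\theta^{-\Theta(\log(1/\theta))}$. This happens already with four classes.

## 1 Introduction

**Context.** Suppose that inputs are sorted into $Q$ classes by a linear rule with margin $\theta$, and that an input of class $q$ receives a random label drawn from the $q$th column of a confusion matrix $C$. Louche and Ralaivola [17] proposed an algorithm, UMA, that recovers the classes when $C$ is invertible. They expected invertibility to be only a sufficient condition and left open what the right condition is.

Statistically, it is enough that the columns be distinct. The question is therefore computational: what does it cost to learn through a given singular matrix?

*Example 1.* Consider
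$$C=\frac1{22}\begin{pmatrix}9&6&3&0\\8&7&6&5\\5&6&7&8\\0&3&6&9\end{pmatrix}.$$
In each class the correct label is the most likely one. The columns are four points on a line, so $C$ has rank two. We will see that, if each class is linearly separated from the rest, the tolerance needed to learn with polynomially many statistical queries is $\theta^{2\pm o(1)}$. Under the argmax margin of [17], the complexity is $\theta^{-\Theta(\log(1/\theta))}$.

**Contributions.** Theorem 1 treats one-versus-rest margins. It gives an algorithm for every matrix with distinct columns, and a lower bound for every such matrix, both in terms of Tukey depth. Theorem 2 treats argmax margins. It gives a tight quasi-polynomial lower bound for a large family of fixed matrices, and a superpolynomial one even at constant accuracy. The lower bounds hold against all statistical query algorithms, including those that exploit the unlabelled distribution. To our knowledge, no superpolynomial bound was known for a fixed confusion matrix with distinct columns under an inverse-polynomial margin.

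**Related Work.** Noise-tolerant Perceptrons go back to [4,5], and UMA combines their averaging idea with the updates of [6]. Loss corrections also need a left inverse of $C$ [22]. Non-invertible noise has been studied from the statistical side [26]. Recent robust multiclass learners make distributional assumptions [1,7].

The closest result is that of Diakonikolas, Ma, Ren and Tzamos [10]. They prove superpolynomial statistical query bounds for matrices in which the noise law of one class is a mixture of the others, and we borrow their use of that class as a filler. They impose no margin. In their three-class construction, a margin between the two remaining classes would create a detectable linear correlation, so a different mechanism is needed here.

Intersections of two margin halfspaces have logarithmic threshold degree [20,24]. This yields quasi-polynomial bounds against *correlational* queries, but general queries solve the instances of [11] in polynomial time. Proposition 8 is a vector-valued extension of that degree bound. The upper bound in Theorem 2 uses the rational approximation method of [2,16], which [3] applied to the two notions of multiclass margin; the lower bound is the new part of that theorem.

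Our updates follow the pattern of multicalibration [14]. Our lower bounds use a two-level variant of the pattern matrix [23], and Gaussian moment matching in the spirit of [8,9].

**Organization of the paper.** Section 2 defines the problem and the depth of a matrix. Section 3 states the two theorems and proves the upper bounds. Section 4 proves the lower bounds.

## 2 Setting and Problem

### 2.1 Noisy Labels and Two Kinds of Margin

Let $\mathcal Q=\{1,\dots,Q\}$ with $Q\ge2$. The input $X$ is a random unit vector of $\mathbb R^d$ with an arbitrary law, and $t(X)\in\mathcal Q$ is its true class. Given $X$, the observed label $Y$ has law $c_{t(X)}$, where $c_1,\dots,c_Q$ are the columns of the known matrix $C$. With $e_l$ the $l$th basis vector,
$$\mathbb E[e_Y\mid X]=c_{t(X)}.\tag{1}$$
Throughout, $\Delta=\min_{p\ne q}\|c_p-c_q\|$ is positive, and $\rho\ge2$ is the rank of $C$. The corank is $Q-\rho$. We assume that some $W=[w_1\cdots w_Q]$ with $\|W\|_F\le1$ satisfies one of the following almost surely.

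**Assumption 1 (Argmax margin).** $\langle w_{t(X)}-w_q,X\rangle\ge\theta$ for all $q\ne t(X)$.

**Assumption 2 (One-versus-rest margin).** $\langle w_{t(X)},X\rangle\ge\theta$, and $\langle w_q,X\rangle\le-\theta$ for all $q\ne t(X)$.

The second implies the first.

### 2.2 The Depth of a Confusion Matrix

Let $P$ be the convex hull of the columns. For $T\subseteq\mathcal Q$, let $P_T=\operatorname{conv}\{c_q:q\notin T\}$. Interiors are taken in the affine hull of $P$.

**Definition 1 (Depth).** The depth of $z\in P$ is $\min\{|T|:z\notin P_T\}$. The *depth* $k$ of $C$ is the largest depth of a point of $P$. The *interior depth* $k^\circ\le k$ is the largest $j$ such that the set of points of depth at least $j$ has nonempty interior.

The depth of $z$ is also the least number of columns in a closed halfspace containing $z$, which is Tukey's definition [25]. We say that $C$ is in *general position* if any $\rho$ columns are linearly independent.

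**Definition 2 (Masking column).** A column $c$ is *masking* if there are other columns $c+v_1,\dots,c+v_s$ with $s\ge2$, weights $\lambda_i>0$ and reals $a_1<\dots<a_s$ such that
$$\sum_i\lambda_iv_i=\sum_i\lambda_ia_iv_i=0.\tag{2}$$

**Proposition 1.**

1. $Q/\rho\le k\le Q-\rho+1$, and $k=1$ if and only if $C$ is invertible.
2. In general position, $k^\circ\ge k-1$.
3. In general position with corank at least two, any column lying in the convex hull of the others is masking.

*Proof.* Columns sum to one, so linear and affine dependence coincide, and $P$ has dimension $\rho-1$.

(1) The lower bound is the centerpoint theorem [21]. For the upper bound, keep $\rho$ independent columns. If $z$ is still in their hull, delete one that has positive weight in its unique representation. If $C$ is singular, the positive and negative parts of a dependency give two disjoint sets of columns whose hulls meet. A common point has depth at least two.

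(2) Let $z$ have depth $k$ and let $|T|\le k-2$. Suppose $z$ is not interior to $P_T$. Then $z$ is in the hull of those columns outside $T$ that lie on some supporting hyperplane of $P_T$. By general position they are independent, so deleting one of them removes $z$ from the hull. This contradicts the depth of $z$. Hence $z$ is interior to every such $P_T$, and all nearby points have depth at least $k-1$.

(3) By Carathéodory's theorem and general position, the column $c$ is interior to a simplex of $\rho$ other columns. Add one more column, so that $s=\rho+1$. The dependencies among the $v_i$ form a plane that contains a strictly positive $\lambda$. Take $\lambda'$ in this plane, not proportional to $\lambda$, and set $a_i=\lambda'_i/\lambda_i$. If $a_i=a_j$ with $i\ne j$, then $\lambda'-a_i\lambda$ gives a dependency among at most $\rho$ columns, which is impossible. Reorder the indices. ∎

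### 2.3 Problem: The Cost of Recovering the Classes

The learner must output, with probability at least $2/3$, a classifier $f$ of risk $\mathbb P(f(X)\ne t(X))\le\varepsilon$. The classifier need not be linear.

A *statistical query* (SQ) learner [15] submits functions $\psi(x,l)\in[-1,1]$ and receives $\mathbb E\psi(X,Y)$ up to an adversarial error $\tau$, the *tolerance*. Answering one such query from data takes about $\tau^{-2}$ examples. Running times count arithmetic operations and projections onto the hull of at most $Q$ points.

## 3 DUMA: A Depth-Based Unconfused Multiclass Algorithm

### 3.1 Main Results and High-Level Justification

Let $\sigma=\min_{z\in P}\max_{|T|\le k}\operatorname{dist}(z,P_T)$. By compactness, $0<\sigma\le\sqrt2$. The algorithm receives $k$ and $\sigma$ with $C$.

**Theorem 1 (Depth is the exponent).** *Let Assumption 2 hold.*

*(a) DUMA reaches risk $\varepsilon$ in time $(Q/\theta)^{O(k)}\operatorname{poly}(d,1/\varepsilon,1/\sigma,1/\Delta)$. For fixed $C$, it can be run with $\operatorname{poly}(d,1/\theta,1/\varepsilon)$ queries of tolerance $\Omega(\varepsilon\theta^k)$.*

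*(b) For every $C$ there is $\varepsilon_0>0$ with the following property. For every $a<k^\circ$ there is $b>0$ such that, for all small $\theta$, an SQ learner that reaches risk $\varepsilon_0$ with tolerance $\theta^a$ needs $\exp(\theta^{-b})$ queries.*

The optimal tolerance exponent therefore lies in $[k^\circ,k]$. In general position it lies in $[k-1,k]$ and is at least $Q/\rho-1$.

**Theorem 2 (Argmax margins).** *Let Assumption 1 hold and let $C$ be fixed.*

*(a) DUMA reaches risk $\varepsilon$ in time $\theta^{-O(\log(1/\theta))}\operatorname{poly}(d,1/\varepsilon)$. For $d=\operatorname{poly}(1/\theta)$, the same bound holds for its number of queries and inverse tolerance.*

*If $C$ has a masking column, then also:*

*(b) There is $b>0$ such that, for all small $\theta$, an SQ learner that reaches risk $\theta$ with tolerance $\theta^{b\log(1/\theta)}$ needs $\theta^{-b\log(1/\theta)}$ queries.*

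*(c) For every $a$ there is $b>0$ such that, for all small $\theta$, an SQ learner that reaches risk $\Delta/9$ with tolerance $\theta^a$ needs $\exp(\theta^{-b})$ queries.*

All the lower bounds hold in dimension $d=\operatorname{poly}(1/\theta)$.

UMA applies $C^{-1}$ to (1). DUMA instead maintains a prediction $h(x)\in P$ of the column $c_{t(x)}$. Whatever the value of $h(x)$, some hyperplane through it has at most $k$ columns on its negative side. Along the normal of that hyperplane, the sign of the residual $c_{t(x)}-h(x)$ depends only on whether $t(x)$ is one of these $k$ classes. Under Assumption 2, a product of at most $k$ scores has that same sign. A bad prediction thus leaves a correlation of degree $k$, which we use to improve it.

### 3.2 Every Wrong Prediction Has a Witness

Let $j=(T,N,p,s)$ range over $N\subseteq T\subseteq\mathcal Q$ with $|T|\le k$, $p\in\mathcal Q$ and $s=\pm1$. There are $M\le2Q(2Q+1)^k$ such indices, and we write $N_j$ for the set $N$ of index $j$.

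Suppose $\operatorname{dist}(z,P_T)\ge\sigma$. Let $n_T(z)$ be the unit vector pointing from $z$ to the nearest point of $P_T$, and put
$$\varphi=n_T(z)+\frac{s\sigma}{4}(c_p-z).$$
Set $F_j(z)=\varphi$ if $\{q:\langle\varphi,c_q-z\rangle<0\}=N$. In every other case set $F_j(z)=0$.

**Proposition 2.** *Let $z\in P$. Then $\|F_j(z)\|\le3/2$, and $\langle F_j(z),c_q-z\rangle$ is nonpositive for $q\in N_j$ and nonnegative otherwise. If $\|c_p-z\|\ge\Delta/2$, then $|\langle F_j(z),c_p-z\rangle|\ge\sigma\Delta^2/16$ for some $j$.*

*Proof.* The first claims follow from the definition and $\operatorname{diam}P\le\sqrt2$.

For the last, choose $T$ with $|T|\le k$ and $\operatorname{dist}(z,P_T)\ge\sigma$. For $q\notin T$ we have $\langle n_T(z),c_q-z\rangle\ge\sigma$, hence $\langle\varphi,c_q-z\rangle\ge\sigma/2$. So the negative set $N$ of $\varphi$ is contained in $T$. Taking for $s$ the sign of $\langle n_T(z),c_p-z\rangle$ gives $|\langle\varphi,c_p-z\rangle|\ge\sigma\|c_p-z\|^2/4$. ∎

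### 3.3 Convergence and Stopping Rule

A feature map $\Psi$ with $\|\Psi\|\le1$ is *$\gamma$-splitting* if, for every $N$ with $|N|\le k$, there is $\omega_N$ with $\|\omega_N\|\le1$ such that almost surely
$$\langle\omega_N,\Psi(X)\rangle\le-\gamma\ \text{ if }t(X)\in N,\qquad\langle\omega_N,\Psi(X)\rangle\ge\gamma\ \text{ otherwise.}$$

> **Algorithm 1: DUMA.** Set $\xi=\gamma\sigma\Delta^2\varepsilon/(64M)$ and $h\equiv c_1$. Repeat:
>
> 1. For each $j$, compute $\hat G_j$ within distance $\xi$ of
> $$G_j=\mathbb E\big[\langle F_j(h(X)),\,e_Y-h(X)\rangle\,\Psi(X)\big].$$
> 2. If $\|\hat G_j\|\le3\xi$ for all $j$, output $f(x)=\arg\min_q\|h(x)-c_q\|$.
> 3. Otherwise pick $j$ with $\|\hat G_j\|>3\xi$, set $u=\hat G_j/\|\hat G_j\|$, and replace $h(x)$ by the projection onto $P$ of $h(x)+\xi\langle u,\Psi(x)\rangle F_j(h(x))$.

**Proposition 3.** *If $\Psi$ is $\gamma$-splitting, DUMA makes at most $2/\xi^2$ updates and its output has risk at most $\varepsilon$.*

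*Proof.* By (1), we may replace $e_Y$ by $c_{t(X)}$ in $G_j$.

Let $\Phi=\mathbb E\|h(X)-c_{t(X)}\|^2\in[0,2]$. At an update, $\langle u,G_j\rangle>2\xi$. Projection onto $P$ does not increase the distance to a column, so $\Phi$ decreases by at least $4\xi^2-\frac94\xi^2\ge\xi^2$. This bounds the number of updates.

If $f(X)\ne t(X)$, then $\|h(X)-c_{t(X)}\|\ge\Delta/2$. At termination $\|G_j\|\le4\xi$ for all $j$. The signs in Proposition 2 agree with those of $\langle\omega_{N_j},\Psi(X)\rangle$, so
$$4M\xi\ge\sum_j\langle\omega_{N_j},G_j\rangle\ge\gamma\,\mathbb E\sum_j\big|\langle F_j(h(X)),c_{t(X)}-h(X)\rangle\big|\ge\frac{\gamma\sigma\Delta^2}{16}\,\mathbb P(f(X)\ne t(X)).\ ∎$$

The vectors averaged in step 1 have norm at most $3$. By McDiarmid's inequality, $O(\xi^{-2}\log(M/\xi))$ fresh examples per round make all the estimates valid with probability $2/3$. Each $u$ is then a combination of mapped examples, so only the kernel of $\Psi$ is needed. The total number of operations and kernel evaluations is $\operatorname{poly}(M,1/\xi)$.

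For the SQ version we use a theorem of Feldman, Guzmán and Vempala [13]: the mean of a random vector in the unit ball of $\mathbb R^D$ can be found to Euclidean error $\xi$ with $2D$ queries of tolerance $\Omega(\xi)$.

### 3.4 DUMA and Kernels

Let $\Psi_m(x)=\big((1,x)/\sqrt2\big)^{\otimes m}$. Its dimension is $(d+1)^m$ and its kernel is $((1+\langle x,x'\rangle)/2)^m$. Take a polynomial of degree at most $m$ in linear forms of norm at most one, whose coefficients have absolute sum $A$. It equals $\langle\omega,\Psi_m(x)\rangle$ for some $\omega$ with $\|\omega\|\le2^{m/2}A$.

*Proof of Theorem 1(a).* The product $\prod_{q\in N}(-\langle w_q,X\rangle)$ has absolute value at least $\theta^k$, and it is negative exactly when $t(X)\in N$. So $\Psi_k$ is $(\theta/\sqrt2)^k$-splitting. Apply Proposition 3. ∎

*Proof of Theorem 2(a).* Let $L=\lceil\log_2(2/\theta)\rceil$, fix an integer $r$ with $9^r\ge4Q$, and set
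$$a(y)=\prod_{i=0}^L(y+2^{-i})^{2r},\qquad b(y)=a(y)+a(-y)\ge2^{-rL(L+1)}.$$
For $y\in[\theta/2,1]$, some $i$ has $2^{-i}\le y\le2^{1-i}$. Hence $a(-y)\le9^{-r}a(y)$.

Put $y_{pq}=\langle w_p-w_q,X\rangle/2$ and $A_p=\prod_{q\ne p}a(y_{pq})/b(y_{pq})$. Then $A_{t(X)}\ge3/4$, and $0\le A_q\le1/(4Q)$ for $q\ne t(X)$. So $1-2\sum_{q\in N}A_q$ is at most $-1/2$ if $t(X)\in N$, and at least $1/2$ otherwise.

Multiplying by $\prod_{p<q}b(y_{pq})$ gives a polynomial with the same sign. It has degree $O(L)$, coefficient sum $2^{O(L)}$ and absolute value at least $2^{-O(L^2)}$. Thus $\Psi_{O(L)}$ is $2^{-O(L^2)}$-splitting, and Proposition 3 applies. ∎

*Remark 1.* Depth can be far smaller than corank. A block-diagonal matrix made of copies of Example 1 has corank $Q/2$. Its depth is $2$, since it suffices to delete two columns in one block where $z$ has mass.

## 4 Lower Bounds

We build hard instances on a Boolean cube and then hide the bits behind random tables. Both the labels and the unlabelled distribution must be uninformative.

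### 4.1 Hiding a Pattern

A *pattern* is a family $(\mu_q)_{q\in\mathcal Q}$ of nonnegative measures on $\{\pm1\}^I$, with disjoint supports and total mass one. The bits $I$ are partitioned into *groups*. With $y_S=\prod_{b\in S}y_b$, the *moments* of the pattern are
$$m(S)=\sum_qc_q\int y_S\,d\mu_q\in\mathbb R^Q.$$
Polynomials $s_q=\sum_{S\in\mathcal S}\hat s_q(S)y_S$ are *argmax scores* if $s_q\ge s_p+1$ on the support of $\mu_q$ for all $p\ne q$. They are *one-versus-rest scores* if $s_q\ge1$ on the support of $\mu_q$ and $s_q\le-1$ on the other supports.

Fix integers $\Gamma,n\ge1$. The secret $\chi$ consists of independent uniform signs $\chi_b(i,j)$, for $b\in I$, $i\in[\Gamma]$ and $j\in[n]$. An example is generated as follows.

- Draw a class $q$ and bits $y$ from the pattern, and draw $Y$ from $c_q$.
- Draw a uniform address $i_v\in[\Gamma]$ for each group $v$, and a uniform address $j_b\in[n]$ for each bit $b$.
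- Reveal $Y$, the addresses, and $\tilde y_b=y_b\chi_b(i_v,j_b)$, where $v$ is the group of $b$.

Let $a_S$ list the addresses used by the bits of $S$. The number of its possible values is
$$\operatorname{cost}(S)=\Gamma^{\#\{\text{groups meeting }S\}}\,n^{|S|}.$$
The input $X$ is the concatenation of the vectors $|\mathcal S|^{-1/2}\,\tilde y_S\,e_{a_S}$ over $S\in\mathcal S$. It is a unit vector of dimension $\sum_{S\in\mathcal S}\operatorname{cost}(S)$.

We have $y_S=\tilde y_S\chi_S(a_S)$, where $\chi_S(a)$ is a product of $|S|$ secret signs. So the scores are linear in $X$, and the corresponding assumption holds with margin
$$\Big(|\mathcal S|\sum_{q,S}\hat s_q(S)^2\operatorname{cost}(S)\Big)^{-1/2}.\tag{3}$$

**Proposition 4.** *Suppose that every $\mu_q$ has mass at most $1-3\varepsilon$, that $n\ge10Q/\varepsilon^2$, and that $\operatorname{cost}(S)\ge D$ whenever $S\ne\emptyset$ and $m(S)\ne0$. Then, for every $r\ge2$, an SQ learner that reaches risk $\varepsilon$ with tolerance $\tau$ needs at least*
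$$\frac15\left(\frac{\tau^2D}{Q(r-1)^{|I|}}\right)^{r/2}$$
*queries.*

*Proof.* Let $\omega$ denote the addresses together with $\tilde y$. Under the null law, $\omega$ is uniform and $Y$ is independent of it with law $m(\emptyset)$. Under the secret $\chi$, the density of $(\omega,Y=l)$ with respect to uniform $\omega$ is $\sum_Sm(S)_l\,\tilde y_S\chi_S(a_S)$.

The expectations of a query $\psi$ under the two laws therefore differ by
$$Z(\chi)=\sum_{S\ne\emptyset}\sum_a\frac{\chi_S(a)}{\operatorname{cost}(S)}\sum_lm(S)_l\,\mathbb E_\omega[\psi(\omega,l)\tilde y_S\mid a_S=a].$$
The $\chi_S(a)$ are distinct nonconstant monomials in the secret, and $\|m(S)\|\le1$. By Cauchy–Schwarz, then Jensen and Parseval in $\tilde y$,
$$\mathbb E_\chi Z^2\le\frac1D\sum_l\sum_S\mathbb E\Big[\mathbb E_\omega[\psi(\omega,l)\tilde y_S\mid a_S]^2\Big]\le\frac QD.$$
Since $Z$ has degree at most $|I|$, hypercontractivity [19, Thm. 9.21] gives $\|Z\|_r\le(r-1)^{|I|/2}\|Z\|_2$. Hence
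$$\mathbb P_\chi(|Z|>\tau)\le\big(Q(r-1)^{|I|}/(\tau^2D)\big)^{r/2}.$$

Fix the learner's coins and run it on the null answers. Its queries and its output $f$ do not depend on $\chi$. If it makes fewer queries than stated, these answers are all valid with probability at least $4/5$ over $\chi$.

Now apply the variance computation with the identity in place of $C$, to the query $\mathbf 1\{f=l\}$. Every nonempty set costs at least $n$. So the accuracy of $f$ has mean at most $1-3\varepsilon$ and variance at most $Q/n$. Its risk is thus at least $2\varepsilon$ with probability at least $9/10$.

Against the oracle that gives the null answer whenever it is valid, the learner fails with probability at least $7/10$ for some $\chi$. ∎

The two levels of addresses have different roles. Touching a new group is expensive, while degree inside a group is cheap. This is what gives the exact exponent.

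**Proposition 5.** *Fix $j\ge1$ and $\varepsilon,A>0$. Suppose that for every large $K$ there is a pattern such that:*

- *each class has mass at most $1-3\varepsilon$;*
- *it has scores whose monomials have degree at most $A\sqrt K$, each lying inside one group;*
- *$m(S)=0$ whenever $0<|S|\le K$ and $S$ meets fewer than $j$ groups.*

*Then, under the margin assumption matching the scores, for every $a<j$ there is $b>0$ such that reaching risk $\varepsilon$ with tolerance $\theta^a$ needs $\exp(\theta^{-b})$ queries for small $\theta$.*

*Proof.* Fix a large multiple $K$ of $j$ such that $a'=K/(K/j+A\sqrt K)$ exceeds $a$. Set $\Gamma=n^{K/j}$, so that $D=n^K$ is admissible.

The pattern is now fixed, and (3) is $\Omega(n^{-(K/j+A\sqrt K)/2})$. Choose $n$ as large as this estimate allows for margin $\theta$. Then $\tau^2D=\Omega(\theta^{-2(a'-a)})$. Proposition 4 with $r-1=(\tau^2D/(4Q))^{1/|I|}$ gives $2^r/5$ queries. ∎

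### 4.2 A Bit That May Fail

For signed measures on a cube, write $\mu\equiv\nu$ if they give the same integral to every $y_S$ with $|S|\le K$. This relation is preserved by linear combinations and tensor products. Let $U$ denote the uniform law.

The next proposition, proved in Appendix A, encodes a bit by one of two laws $O^\pm$. A rare failure state $J$ restores uniform moments, and a tiny reweighting of $J$ imitates a change of the bit.

**Proposition 6.** *Let $\delta_0\in(0,1)$. There is $A$ such that, for every large $K$, there is $\delta\in(0,\delta_0]$ with the following property. For every $\eta>0$ there are probability measures $O^+,O^-,J$ on some cube, and a function $g$ with $|g|\le\eta$, such that*
$$(1-\delta)O^-+\delta J\equiv U,\qquad O^+-O^-\equiv gJ.\tag{4}$$
*Moreover, there are polynomials $\mathrm{bit}$ and $\mathrm{flag}$ of degree at most $A\sqrt K$ such that $\mathrm{bit}=\pm1$ and $\mathrm{flag}=0$ on the support of $O^\pm$, while $\mathrm{flag}\ge1$ on the support of $J$.*

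### 4.3 Depth Is Necessary

We give each class its own encoded bit, which is positive exactly on that class. The label correlation of this bit is cancelled on the event that it fails, using the remaining classes. Depth lets us repeat this cancellation.

**Proposition 7.** *For every $C$, the hypotheses of Proposition 5 hold with $j=k^\circ$, one-versus-rest scores, and some $\varepsilon>0$ depending only on $C$.*

*Proof.* Choose $z$ interior to $P_T$ for all $|T|<j$. For each such $T$, the columns outside $T$ span the column space of $C$, and
$$z=\sum_{u\notin T}\lambda_u^Tc_u,\qquad\sum_{u\notin T}\lambda^T_u=1,\qquad\lambda_u^T>0.$$
Let $\lambda_*$ be the smallest of all these weights. Apply Proposition 6 with $\delta_0=2^{-Q-1}\lambda_*$. The value of $\eta$ is chosen below.

*Construction.* Consider disjoint $T,R\subseteq\mathcal Q$ with $|T|+|R|<j$. Define numbers $b_u(T,R)$, for $u\notin T\cup R$, by induction on $|R|$:
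$$b_u(T,\emptyset)=\delta^{|T|}\lambda_u^T,\qquad\sum_{u\notin T\cup R}b_u(T,R)\,c_u=-\sum_{u\in R}b_u(T,R\setminus u)\,c_u\quad(R\ne\emptyset).\tag{5}$$
The equations are solvable by the spanning property. Fix a solution, which does not depend on $\eta$.

Use one group of bits per class. For disjoint $T$ and $R$, let $[T,R]$ be the product measure with factor $J-O^-$ on the groups in $T$, factor $gJ$ on those in $R$, and factor $O^-$ elsewhere. The first two factors have total mass zero. Let $[T,R]_u$ be the same product with $O^+$ on group $u\notin T\cup R$. Set
$$\mu_u=\sum_{\substack{|T|+|R|<j\\u\notin T\cup R}}b_u(T,R)\,[T,R]_u.$$
Its mass is $\lambda_u^\emptyset$, so we may take $\varepsilon=(1-\max_u\lambda_u^\emptyset)/3$.

*Positivity.* Expand the factors $J-O^-$. Then $\mu_u$ is a sum over sets $V\not\ni u$ with $|V|<j$. The term of $V$ is a density times the product of $O^+$ on $u$, $J$ on $V$ and $O^-$ elsewhere. The pairs with $R=\emptyset$ contribute to this density
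$$\sum_{\substack{T\supseteq V,\ u\notin T\\|T|<j}}(-1)^{|T\setminus V|}\delta^{|T|}\lambda_u^T\ \ge\ \delta^{|V|}(\lambda_*-2^Q\delta)\ \ge\ \delta^{|V|}\lambda_*/2.$$
Every other contribution contains a factor $g$. So $\mu_u\ge0$ once $\eta$ is small enough.

*Scores.* On the support of $\mu_u$, group $u$ is in state $O^+$ and every other group is in state $O^-$ or $J$. Hence $\mathrm{bit}-(1+\max|\mathrm{bit}|)\,\mathrm{flag}$, evaluated on group $q$, is a one-versus-rest score for class $q$.

*Moments.* By (4), $[T,R]_u\equiv[T,R]+[T,R\cup u]$. Collecting terms and using (5),
$$\sum_uc_u\mu_u\equiv z\sum_{|T|<j}\delta^{|T|}[T,\emptyset]+\big(\text{terms }[T,R]\text{ with }|T|+|R|=j\big).$$
Also by (4), $U^{\otimes Q}\equiv\sum_{T\subseteq\mathcal Q}\delta^{|T|}[T,\emptyset]$. So $\sum_uc_u\mu_u-zU^{\otimes Q}$ is equivalent to a combination of products with at least $j$ factors of mass zero. Such a product annihilates $y_S$ when $S$ meets fewer than $j$ groups. Since $U^{\otimes Q}$ annihilates every nonconstant monomial, the moment condition follows. ∎

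Propositions 5 and 7 prove Theorem 1(b).

### 4.4 Argmax Margins and Masking Columns

Call the masking class $0$, and call the classes of Definition 2 $1,\dots,s$, so that $v_i=c_i-c_0$. For $\ell\in(\mathbb R\setminus\{0\})^{s-1}$, let $\operatorname{cl}(\ell)$ be the first index $i$ with $\ell_i>0$, or $s$ if there is none.

**Proposition 8.** *There is an integer $\Lambda\ge2$, depending only on $C$, with the following property. For every $K$ there is a probability measure $\nu$ on integer vectors with $1\le|\ell_i|\le\Lambda^{2K}$ such that $\int v_{\operatorname{cl}(\ell)}\,p(\ell)\,d\nu=0$ for every polynomial $p$ of degree at most $K$.*

*Proof.* Let $V=\operatorname{span}(v_i)$. We first show that there is $\kappa>0$ such that, for all $\alpha\in\mathbb N^{s-1}$ and $\varphi\in V$, some $\epsilon\in\{\pm1\}^{s-1}$ satisfies
$$\epsilon^\alpha\langle\varphi,v_{\operatorname{cl}(\epsilon)}\rangle\le-\kappa\|\varphi\|.\tag{6}$$
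Only the parities of $\alpha$ matter. By compactness, it suffices to show that $\varphi=0$ whenever the left side is nonnegative for every $\epsilon$. Write $\varphi_i=\langle\varphi,v_i\rangle$.

If all entries of $\alpha$ are even, then all $\varphi_i\ge0$, and (2) forces them to vanish.

Otherwise let $l$ be the last index with $\alpha_l$ odd. For $i<l$, flipping $\epsilon_l$ preserves class $i$, so $\varphi_i=0$. On all the classes $i>l$, the sign $\epsilon^\alpha$ takes one and the same value. Hence the $\varphi_i$ with $i>l$ are all nonnegative or all nonpositive. By (2), $\sum_i\lambda_i(a_i-a_l)\varphi_i=0$, so they vanish. Finally $\sum_i\lambda_i\varphi_i=0$ gives $\varphi_l=0$. This proves (6).

Choose $\Lambda$ so that $\sqrt2\sum_{\beta\in\mathbb Z^{s-1}\setminus\{0\}}\Lambda^{-\|\beta\|^2}<\kappa$. Consider the finite grid of points $\ell=(\epsilon_i\Lambda^{2\alpha_i})_i$ with $\sum_i\alpha_i\le K$. Suppose it carries no suitable $\nu$. By separation, there are $\varphi_\beta\in V$, indexed by $\sum_i\beta_i\le K$, such that
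$$\sum_\beta\ell^\beta\langle\varphi_\beta,v_{\operatorname{cl}(\ell)}\rangle>0\quad\text{on the whole grid.}$$
Choose $\alpha$ maximizing $\|\varphi_\alpha\|\Lambda^{\|\alpha\|^2}$, and choose $\epsilon$ by (6) for $\varphi_\alpha$. At the corresponding grid point,
$$|\ell^\beta|\,\|\varphi_\beta\|\le\Lambda^{2\langle\alpha,\beta\rangle+\|\alpha\|^2-\|\beta\|^2}\|\varphi_\alpha\|=\Lambda^{-\|\alpha-\beta\|^2}\,|\ell^\alpha|\,\|\varphi_\alpha\|.$$
The term $\beta=\alpha$ is at most $-\kappa|\ell^\alpha|\|\varphi_\alpha\|$. Since $\|v_i\|\le\sqrt2$, it outweighs all the others. This is a contradiction. ∎

We now pass to bits. Let $H=\Lambda^{2K}$. Write each $\ell_i$ as half the sum of $2H^2$ bits, drawn uniformly given their sum. Let $\nu_q$ be the resulting law of the bits restricted to $\operatorname{cl}(\ell)=q$. It has three properties.

- Given $\ell$, the mean of $y_S$ is a polynomial of degree at most $|S|$ in $\ell$, by symmetrization [18]. Therefore
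$$\sum_{q=1}^sv_q\int y_S\,d\nu_q=0\qquad(|S|\le K).\tag{7}$$
- Under uniform bits, each value $|\ell_i|\le H$ has probability $\Omega(1/H)$. So $\sum_q\nu_q$ has a density $\phi\le2^{O(K)}$ with respect to $U$.
- The linear functions $s_q=(2H)^{s-1-q}\ell_q$ for $q<s$, together with the score $0$ for class $s$, are argmax scores for these classes.

The labels are now uncorrelated with low-degree polynomials, but the marginal law still reveals the bits. We repair it with points of class $0$, whose column is exactly the mean label.

*Proof of Theorem 2(b).* Choose $\zeta=2^{-O(K)}$ with $\zeta\phi\le1$. Add $K+1$ bits $y'$ and use the probability density
$$1+(\zeta\phi(y)-1)\prod_by'_b.$$
It is nonnegative, and its nonconstant monomials have degree more than $K$. Give class $\operatorname{cl}(\ell)$ to the points of its support with $y'=(1,\dots,1)$, and class $0$ to the others. For $1\le q\le s$, the measure $\mu_q$ is then $2^{-K-1}\zeta\nu_q$, placed at $y'=(1,\dots,1)$. For a monomial $y_S$ in all the bits,
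$$m(S)=c_0\int y_S\,d\Big(\sum_q\mu_q\Big)+\sum_{q=1}^sv_q\int y_S\,d\mu_q.\tag{8}$$
Both terms vanish for $0<|S|\le K$, the second by (7).

Let $H'=2^{O(K)}$ exceed by one the absolute values of the scores of classes $1,\dots,s$ on the whole cube. Give class $0$ the affine score $H'(2\#\{b:y'_b=-1\}-1)$. Give unused classes the score $-H'$. These are argmax scores.

Take $\Gamma=1$. The margin (3) is at least $2^{-O(K)}n^{-1/2}$, and each class has mass at most $1-2^{-O(K)}$. Let $n=\lceil1/\theta\rceil$ and $K=\lfloor c\log(1/\theta)\rfloor$, with $c>0$ small. The margin is then at least $\theta$, and Proposition 4 applies with $\varepsilon=\theta^{1/3}$ and $D=\theta^{-K}$. With $r=2$ and $\tau=\theta^{K/4}$, it gives $\theta^{-K/2}/(5Q)$ queries. ∎

*Proof of Theorem 2(c).* Fix a positive integer $j>a$. Take the measures $\nu_q$ above for degree $j$, and let $L$ be their number of bits. For large $K$, apply Proposition 6 with $\delta_0=1/(2L)$ and $\eta=\delta$. Replace each bit by a group:
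$$\mu_q=(1-\delta)^L\int\bigotimes_{l=1}^LO^{y_l}\,d\nu_q(y)\qquad(1\le q\le s).$$
For $R\subseteq[L]$, let $J_R$ be the product with $J$ on $R$ and $O^-$ elsewhere. Let $g_R$ be the product of $g$ over the groups in $R$. Let $\pi_R\in[0,1]$ be the probability under $\sum_q\nu_q$ that all bits in $R$ equal $1$. By (4),
$$\sum_{q=1}^s\mu_q\equiv(1-\delta)^L\sum_R\pi_Rg_RJ_R.$$
Define
$$\mu_0=\sum_{R\ne\emptyset}\Big(\delta^{|R|}(1-\delta)^{L-|R|}-(1-\delta)^L\pi_Rg_R\Big)J_R.$$
This is nonnegative because $|g|\le\delta$. Moreover $\sum_{q\ge0}\mu_q\equiv((1-\delta)O^-+\delta J)^{\otimes L}\equiv U^{\otimes L}$.

So the first term of (8) vanishes for $0<|S|\le K$. If $S$ meets at most $j$ groups, the mean of its monomial given the original bits depends on at most $j$ of them. The second term then vanishes by (7).

In the scores of classes $1,\dots,s$, replace $y_l$ by $\mathrm{bit}$ evaluated on group $l$. Let $H'$ exceed their absolute values by one. Give class $0$ the score $H'(2\sum_l\mathrm{flag}_l-1)$, and unused classes the score $-H'$. These are argmax scores of the form required by Proposition 5.

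Class $0$ has mass at most $1/2$. If $p$ is the mass of $\nu_q$, then (7) with $S=\emptyset$ gives $p\Delta\le(1-p)\sqrt2$. As $\Delta\le\sqrt2$, every class has mass at most $1-\Delta/3$. Proposition 5 with $\varepsilon=\Delta/9$ concludes. ∎

## 5 Conclusion

For one-versus-rest margins, invertibility is the first level of a hierarchy indexed by Tukey depth. Every fixed matrix with distinct columns is learnable in polynomial time, and in general position the depth gives the optimal SQ exponent to within one. For the argmax margin of [17], distinct columns are not enough: a masking column makes the SQ complexity $\theta^{-\Theta(\log(1/\theta))}$.

The classification is not complete, and our lower bounds concern SQ algorithms only. Outside general position, the gap between $k^\circ$ and $k$ is not controlled. For argmax margins in general position, two singular cases remain: corank one, and columns in convex position. There we only know that the complexity lies between $\theta^{-k^\circ+o(1)}$ and $\theta^{-O(\log(1/\theta))}$.

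The second case contains a familiar difficulty. If four columns form a parallelogram, the indicator of two adjacent classes is a linear function of the column, so its noise-free statistics are available. A superpolynomial bound for that matrix would therefore give one for a noise-free function of a fixed number of halfspaces. This is a close relative of the open problem of learning an intersection of two halfspaces [11,12].

## Appendix A: Proof of Proposition 6

**Quadrature.** Take the Gauss–Hermite rule with $2K$ nodes $t_i$ and weights $w_i>0$. It reproduces the standard normal moments of order less than $4K$. The nodes are the zeros of a solution of
$$u''+\big(2K+\tfrac12-\tfrac{t^2}4\big)u=0.$$
By Sturm's comparison theorem they are at least $\pi/\sqrt{2K+1/2}$ apart.

Call a node *inner* if $|t_i|\le\delta_0^{-1/2}$, and *outer* otherwise. There are $O(\sqrt{K/\delta_0})$ inner nodes. For large $K$ there are thus at least $K+1$ outer nodes, and we mark $K+1$ of them. Let $\delta$ be the total outer weight. Since $\sum_iw_it_i^2=1$, we have $0<\delta\le\delta_0$.

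**Passing to the cube.** On $\{\pm1\}^B$ let $\ell=B^{-1/2}\sum_by_b$. Let $U_t$ be the uniform law on $\{\ell=t\}$, and let $t_i^B$ be an attainable value nearest to $t_i$. Set
$$O^-=\sum_{i\text{ inner}}\frac{w_i}{1-\delta}U_{t_i^B},\qquad O^+=\sum_{i\text{ inner}}\frac{w_i}{1-\delta}U_{t_i^B+2/\sqrt B},\qquad J=\sum_{i\text{ outer}}\frac{w_i^B}{\delta}U_{t_i^B},$$
where $w_i^B=w_i$ except at the marked nodes. Keep $K$ fixed and let $B\to\infty$. All the values of $\ell$ used here are eventually distinct.

**Matching moments.** Two permutation-invariant signed measures satisfy $\mu\equiv\nu$ as soon as their moments of $\ell$ of orders $0,\dots,K$ agree.

The first relation in (4) is thus a Vandermonde system for the corrections $w_i^B-w_i$ at the marked nodes. Its matrix tends to an invertible one. Its right side tends to zero, because the moments of $\ell$ under $U$ tend to the normal moments. So $w_i^B\to w_i>0$. The equation of order zero shows that $J$ has mass one.

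The moments of $O^+-O^-$ also tend to zero. The same system represents them by signed weights on the marked nodes, and these weights tend to zero. Dividing them by the weights of $J$ defines $g$, with $g=0$ elsewhere. For large $B$ we get $|g|\le\eta$ and the second relation in (4).

**The polynomials.** The measures $O^\pm$ use $O(\sqrt{K/\delta_0})$ values of $\ell$. Define $\mathrm{bit}$ by Lagrange interpolation at these values. Define $\mathrm{flag}$ as a large multiple of the square of the monic polynomial in $\ell$ that has exactly these values as roots. Both have degree $O(\sqrt{K/\delta_0})$. ∎
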